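# The Sidon Constant of the Rotary Ladder: Sidelobe and First-Passage Laws for RoPE at Generic Critical Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A RoPE logit is a trigonometric sum whose frequencies form a geometric progression of ratio $e^{1/\Phi}$, where $\Phi=d/(2\ln b)$ combines the head dimension $d$ and the base $b$. We determine how small such a sum can be kept on a window. Put $\alpha(\Phi)=\min_{\beta>0}(\Phi^{-1}+\ln I_0(\beta))/\beta$. For every $\Phi$ outside a set of Hausdorff dimension zero, and for every query and key, the blocks that turn sufficiently often across a window together reach $\alpha-\varepsilon$ times their total amplitude somewhere in it. No larger constant holds uniformly in $d$. This is the sharp form, on long intervals, of Sidon's inequality for such progressions.

Two consequences follow as $d\to\infty$ at these values of $\Phi$. Selectivity on windows much longer than $b$ is at most $1/\alpha+o(1)$, and the mean kernel turns negative by offset $b^{1/(1+\alpha)+o(1)}$. That exponent is attained after a vanishing random perturbation of the frequencies. For unperturbed frequencies we prove it is attained for almost every $\Phi$ in an explicit range, numerically $\Phi\le1.66$.

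## 1 Introduction

With rotary position embeddings [13], the logit between a query and a key at offset $\Delta$ is

$$\ell(\Delta)=\sum_{j<m}a_j\cos(y_j+\theta_j\Delta),\qquad \theta_j=b^{-j/m},\quad m=d/2. \tag{1}$$

The weights set the amplitudes $a_j\ge0$ and the phases $y_j$. The architecture sets the frequencies.

Herter [5] organises the study of (1) around the critical phase $\Phi_\star=d/(2\ln b)$ and raises two questions. How low can any head keep its logit on a window? And where does the mean kernel, which has equal amplitudes and zero phases, first change sign? For the second he conjectures a law with a fitted constant.

Both questions ask how well a single number, the offset, can align many prescribed phases. A window holds about $e^{n/\Phi}$ offsets that its $n$ rotating blocks can distinguish. If the phases are random, a union bound shows that the offset can buy at most $1/\Phi$ nats of alignment per block. But the phases of a head are not random, and they might be chosen to resist alignment. We prove that for generic $\Phi$ they cannot.

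**The governing constant.** Write $\chi=1/\Phi$ and $\lambda=e^\chi$, let $I_0$ be the modified Bessel function, and set

$$\alpha=\min_{\beta>0}\frac{\chi+\ln I_0(\beta)}{\beta}\in(0,1). \tag{2}$$

At the minimiser, the density $g_\beta=e^{\beta\cos}/I_0(\beta)$ on the circle has relative entropy $\chi$ and mean cosine $\alpha$. So $\alpha$ is the alignment that $\chi$ nats can buy. For large $\Phi$ one has $\alpha\sim\Phi^{-1/2}$.

**Contributions.** Here *generic* excludes a set of $\Phi$ of Hausdorff dimension zero.

1. **An information limit** (Section 3). For generic $\Phi$, a family of offsets that branches regularly, however rarely, concentrates the phases by at most $\chi$ nats per block.
2. **The sidelobe law** (Sections 4 and 5). For generic $\Phi$, the level $\alpha$ is approached on long windows for all amplitudes and phases, and it is optimal.
3. **A first-passage law** (Section 6). For generic $\Phi$, the mean kernel turns negative by offset $b^{1/(1+\alpha)+o(1)}$. We prove equality in the two cases named in the abstract. Conjecture 4.3 of [5] fails for every value of its constant.

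## 2 Setup

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Every torus carries its Haar probability measure. The vector $\mathbf v=(1,\lambda,\lambda^2,\dots)$ has whatever length the context requires.

**Definition 2.1 (Generic phase).** We call $\Phi$, or $\lambda$, *generic* if for every $H$ there is $C$ such that

$$|P(\lambda)|\ge C^{-r}\lambda^{\deg P} \tag{3}$$

for every integer polynomial $P$ having $r\ge1$ nonzero coefficients, all of modulus at most $H$.

**Lemma 2.2.** *The non-generic $\lambda>1$ form a set of Hausdorff dimension zero.*

*Proof.* Fix $H$ and a compact range of $\lambda$. Consider integer polynomials $Q$ of height at most $H$ with $Q(0)\ne0$. By Jensen's formula they have a bounded number $K$ of zeros in a fixed disc of radius below $1$, and by Harnack's inequality the zero-free factor is bounded below on a smaller disc. So for small $t$ the set $\{\lambda:|Q(1/\lambda)|\le t\}$ lies in $K$ intervals of length $O(t^{1/K})$.

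At most $e^{\delta' n}$ such $Q$ have degree below $n$ and at most $\delta n$ terms, where $\delta'\to0$ with $\delta$. Hence the $\lambda$ at which one of them satisfies $|Q(1/\lambda)|\le\lambda^{-n/2}$, for infinitely many $n$, form a set of dimension $O(\delta')$. The intersection of these sets over $\delta$ has dimension zero.

Suppose $\lambda$ avoids the set for some $\delta$. Given $P$ with $r$ terms, reverse it and truncate below degree $n=\max(n_0,\lceil r/\delta\rceil)$, with $n_0$ large. The truncation exceeds $\lambda^{-n/2}$ in modulus and the tail is $O(\lambda^{-n})$. This gives (3). $\square$

Our main result is the following.

**Theorem 2.3 (Sidelobe law).** *Let $\lambda$ be generic and $\varepsilon>0$. There are $R,\delta>0$ with the following property. Let $0<\vartheta_0<\dots<\vartheta_{n-1}$ have all consecutive ratios within $\delta$ of $\lambda$, and let $J$ be a compact interval with $\vartheta_0|J|\ge R$. Then for all $a_j\ge0$ and $y_j\in\mathbb T$,*

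$$\max_{x\in J}\sum_{j<n}a_j\cos(y_j+\vartheta_jx)\ \ge\ (\alpha-\varepsilon)\sum_{j<n}a_j. \tag{4}$$

*Conversely, for any $\lambda>1$ and any $R$, inequality (4) with $\vartheta_j=\lambda^j$ and with $\alpha+\varepsilon$ in place of $\alpha-\varepsilon$ fails for some $n,a,y$.*

Thus the Sidon constant of a generic progression $\{\lambda^j\}_{j\ge0}$ on $[0,R]$ tends to $1/\alpha$ as $R\to\infty$. The tolerance $\delta$ matters for RoPE, because an integer base gives an algebraic ratio $b^{1/m}$, which is never itself generic.

*Remark 2.4.* Some ratios must be excluded. Since $\cos t+\cos2t\ge-9/8$, the sum $-\sum_{j<n}\cos(2^jx)$ never exceeds $9n/16+1$, whereas $\alpha\approx0.75$ at $\lambda=2$.

**The external input.** We use a theorem of Shmerkin [12, Theorem 6.2 and Lemma 1.7] in the following form. Let $\Lambda>1$ and $0<s\le1$. Let $\xi_r$ be i.i.d. with finitely many values, each of probability at most $\Lambda^{-s}$. Suppose that for some $C$ and all $T$, distinct strings of length $T$ give sums $\sum_{r<T}\xi_r\Lambda^{-r}$ at least $C^{-T}$ apart. Then the law $\nu$ of $\sum_{r\ge0}\xi_r\Lambda^{-r}$ satisfies $\nu(J)=O(|J|^{s'})$ on intervals, for every $s'<s$.

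**Lemma 2.5 (Pair bound).** *Let $\lambda$ be generic. Let $h:\mathbb T^N\to[0,\infty)$ be continuous with nonnegative Fourier coefficients, $h(0)\le1$ and $\int h\le\lambda^{-N}$. Then for fixed $U$, as $T\to\infty$,*

$$\int_{-U}^U\prod_{r<T}h(u\lambda^{Nr}\mathbf v)\,du\le\lambda^{-NT}e^{o(T)}.$$

*Proof.* Put $\Lambda=\lambda^N$ and fix $s<1$. The coefficients of $h$ sum to at most $1$, and each is at most $\Lambda^{-1}$. Moving a small tail of the series into the constant term gives a trigonometric polynomial above $h$. Its coefficients are dominated by a finitely supported probability vector on $\mathbb Z^N$ with entries at most $\Lambda^{-s}$. Let $P_r$ be independent samples from that vector, read as polynomials of degree below $N$.

Majorise $1_{[-U,U]}$ by an integrable function whose Fourier transform is supported in $[-1,1]$, and expand the product. The integral is at most

$$C\,\mathbb P\Big(\Big|\sum_{r<T}\Lambda^rP_r(\lambda)\Big|\le1\Big)\le C\,\nu\big([-C'\Lambda^{-T},C'\Lambda^{-T}]\big),$$

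where $\nu$ has digits $P_r(\lambda)$. The separation hypothesis follows from (3). Apply Shmerkin's theorem and let $s\to1$. $\square$

## 3 The Information Limit

We now take the frequencies in consecutive *bands* of $k$.

**Definition 3.1 (Tree).** A *tree* of depth $n$ is a family of real numbers $x(\omega)$, $\omega\in\{0,1\}^n$, such that

$$\lambda^{-ki}\le|x(\omega)-x(\omega')|\le50\lambda^{-ki}$$

whenever $\omega$ and $\omega'$ first differ at place $i\in\{1,\dots,n\}$.

**Proposition 3.2 (Information limit).** *Let $\lambda$ be generic and $\mathcal C$ finite. Let $\psi:\mathcal C\times\mathbb T^k\to\mathbb R$ be continuous, with $\int e^{\psi(c,y)}dy\le1$ for every $c$. Then, for uniformly random $\omega$ and as $n\to\infty$,*

$$\mathbb E\,\frac1n\sum_{i<n}\psi\big(c_i,\ y_i+x(\omega)\lambda^{ki}\mathbf v\big)\le k\chi+o(1),$$

*uniformly over labels $c_i\in\mathcal C$, phases $y_i\in\mathbb T^k$ and trees.*

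*Proof.* Suppose the average exceeds $k\chi+2\delta$ along a sequence of examples with $n\to\infty$.

**Step 1: a stationary limit.** Let $\zeta_i$ be i.i.d. with a smooth positive density on $\mathbb T^k$, so concentrated that adding $\zeta_i$ to the phases changes the average by less than $\delta$. Put

$$X_i=\big(c_i,\ y_i+\zeta_i+x(\omega)\lambda^{ki}\mathbf v\big).$$

Choose an integer $s$ uniformly in $[0,n-\sqrt n)$. Along a subsequence, $(X_{s+i})_{i\ge0}$ converges in law to a stationary process $(Y_i)$ with $\mathbb E\psi(Y_0)\ge k\chi+\delta$. Because of the noise, the finite-dimensional densities converge pointwise, so the finite-dimensional laws converge in total variation.

Write the density of $(Y_0,\dots,Y_{N-1})$ as $\rho_N=p(c)F(c,y)$. Here $p$ is the law of the labels and $F$ is the conditional density of the phases; label strings with $p=0$ are ignored. Each $F(c,\cdot)$ is a mixture of translates of the product noise density. Hence $\ln F$ is Lipschitz in each phase, with a constant independent of $N$.

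**Step 2: a typical set.** For $M=TN$, cut a string of $M$ bands into $T$ pieces of length $N$. Bold letters $\mathbf p,\mathbf F$ denote products over the pieces. Put $D=(kN\chi-\ln F)_+$, let $\mathbf D$ be its sum over the pieces, and set

$$\Gamma=\{0<\rho_M\le e^{M/4}\mathbf{pF},\quad \mathbf D\le M/4\}.$$

We claim that for one large $N$, the probability of $\Gamma$ under the limit law is bounded below uniformly in $T$.

Let $\Psi_N=\sum_{i<N}\psi(Y_i)$. By Birkhoff's theorem, the invariant event $\Omega=\{\lim\Psi_N/N>k\chi\}$ has some probability $3\kappa>0$. The hypothesis on $\psi$ gives $\mathbb E[e^{\Psi_N}/F]\le1$, and so $\mathbb E(\Psi_N-\ln F)_+\le1$. Therefore

$$\mathbb E[D1_\Omega]\le1+\mathbb E[(kN\chi-\Psi_N)_+1_\Omega]=o(N).$$

By stationarity and Markov's inequality, $\mathbb P(\Omega,\ \mathbf D>M/4)\le\kappa$ for large $N$.

Next, $H_N=\mathbb E\ln\rho_N$ is superadditive and $O(N)$, so $H_N/N$ converges to its supremum. The variable $\ln(\rho_M/\mathbf{pF})$ therefore has mean $H_M-TH_N\le\varepsilon_NM$, where $\varepsilon_N\to0$. Its negative part has mean at most $1$, since $\mathbb E[\mathbf{pF}/\rho_M]\le1$. So for large $N$ it exceeds $M/4$ with probability at most $\kappa$.

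Thus $\mathbb P(\Gamma)\ge\kappa$. Fix such an $N$.

**Step 3: two branches.** Set

$$\phi=\sqrt F\,e^{-D/2}=\min\big(\sqrt F,\ \lambda^{-kN/2}F\big),\qquad h(z)=\sum_cp(c)\int\phi(c,y)\phi(c,y+z)\,dy .$$

Then $h\ge0$ has nonnegative Fourier coefficients, $h(0)\le1$ and $\int h\le\lambda^{-kN}$. Let $\boldsymbol\phi$ be the product of $\phi$ over the pieces.

Return to the finite examples. Let $\omega'$ agree with $\omega$ in the first $s$ places and be independent of it afterwards. Let $X=(X_s,\dots,X_{s+M-1})$, and let $X'$ be the same string for $\omega'$, with the same noise. Then $X'=X+u\mathbf v$, where $u=\lambda^{ks}(x(\omega')-x(\omega))\in[-50,50]$.

Given $s$, the noise and the first $s$ bits, $X$ and $X'$ are i.i.d. By Cauchy–Schwarz and symmetry, with probability at least $\frac12\mathbb P(X\in\Gamma)^2$ both lie in $\Gamma$ and $\mathbf F(X')\ge\mathbf F(X)$. On that event

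$$\mathbf p\,\boldsymbol\phi(X)\boldsymbol\phi(X')\ge e^{-M/4}\,\mathbf{pF}(X)\ge e^{-M/2}\rho_M(X). \tag{5}$$

Now condition on $s$, $\omega$ and the noise. By Definition 3.1, a half-open interval of length $\lambda^{-kM}$ contains $u$ with probability at most $2^{-M}$. Across such an interval the phases move by at most $1/(\lambda-1)$ in total, so $\boldsymbol\phi$ changes by a bounded factor. The conditional mean of $\boldsymbol\phi(X')$ is therefore at most

$$C\,2^{-M}\lambda^{kM}\int_{-51}^{51}\boldsymbol\phi(X+u\mathbf v)\,du .$$

Divide (5) by $\rho_M(X)$, take expectations, and let $n\to\infty$. The limit is justified by Step 1, because $\rho_M$ is bounded below on $\Gamma$. Using Lemma 2.5, we obtain

$$\frac{\kappa^2}2\le Ce^{M/2}2^{-M}\lambda^{kM}\int_{-51}^{51}\prod_{r<T}h(u\lambda^{kNr}\mathbf v)\,du\le(\sqrt e/2)^Me^{o(M)}.$$

This is false for large $M$. $\square$

## 4 Steering the Phases

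Throughout this section $\lambda$ is generic. Let $f:\mathbb T\to[-1,1]$ be $1$-Lipschitz. Let $g$ be a continuous probability density with $\int g\ln g<\chi$, and put $\mu=\int fg$. Write $S_a(y)=\sum_ja_jf(y_j)$ and $|a|=\sum_ja_j$.

**Lemma 4.1 (Random phases).** *For $0<\varepsilon<1$ there are arbitrarily large $k$ such that, for every $a\in[0,1]^k$ and uniformly random $y\in\mathbb T^k$,*

$$\mathbb P\Big(\max_{0\le u\le1}S_a(y+u\mathbf v)<\mu|a|-3\varepsilon k\Big)\le e^{-\varepsilon^2k/2}.$$

*Proof.* By the law of large numbers, $\min(g^{\otimes N},\lambda^N/2)$ has mass at least $1-\varepsilon/4$ for some $N$. Normalise it to a density $g_N$. Then $g_N\le\lambda^N$, and each $f(y_j)$ has mean at least $\mu-\varepsilon/2$ under $g_N$.

Let $k=TN$, $G=g_N^{\otimes T}$ and $A=\{S_a\ge\mu|a|-\varepsilon k\}$. Put $Z(y)=\int_0^1(G1_A)(y+u\mathbf v)\,du$. Chebyshev's inequality gives $\mathbb EZ=\int_AG\ge1/2$ for large $T$. Dropping $1_A$ and applying Lemma 2.5 to $h(z)=\lambda^{-N}\int g_N(y)g_N(y+z)\,dy$ gives $\mathbb EZ^2\le e^{o(k)}$. So the maximum reaches $\mu|a|-\varepsilon k$ with probability at least $e^{-o(k)}$, uniformly in $a$.

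Changing one $y_j$ changes the maximum by at most $2$. By the bounded differences inequality, it deviates from its mean by $\varepsilon k$ in a given direction with probability at most $e^{-\varepsilon^2k/2}$. The upper tail forces the mean to be at least $\mu|a|-2\varepsilon k$. The lower tail then gives the claim. $\square$

For prescribed phases we optimise one band at a time. Each choice scrambles the later bands, and could push them into the exceptional set of Lemma 4.1. But optimising a band already spends the whole allowance of Proposition 3.2, so nothing is left to pay for landing in an exponentially small set.

**Proposition 4.2 (All phases).** *Uniformly over $y\in\mathbb T^n$ and $a\in[0,1]^n$,*

$$\max_{|x|\le8}S_a(y+x\mathbf v)\ge\mu|a|-o(n).$$

*Proof.* Fix $\varepsilon$, put $\sigma=\varepsilon^2/2$, and take $k$ large from Lemma 4.1, with $\lambda^k\ge100$. Rounding the amplitudes down to multiples of $\varepsilon$ and discarding fewer than $k$ indices costs $O(\varepsilon n+k)$. So assume there are $n/k$ bands, with phases $y_i\in\mathbb T^k$ and amplitude vectors $c_i$ in a finite set $\mathcal C$.

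**The targets.** Each point of $\mathbb T^k$ is uniquely $(0,z)+u\mathbf v$ with $z\in\mathbb T^{k-1}$ and $0\le u<2\pi$. These coordinates have Jacobian $1$. Partition $\mathbb T^{k-1}$ into cubes $Q$ of side at most $1/k$, with centres $z_Q$. Let $u(c,Q)\in[0,1]$ maximise $S_c((0,z_Q)+u\mathbf v)$.

Call $Q$ *bad* for $c$ if this maximum is below $\mu|c|-3\varepsilon k-3$. In that case $\mathbb T\times Q$ lies in the exceptional set of Lemma 4.1. So the bad cubes have total measure at most $e^{-\sigma k}$.

Let

$$E_c=\bigcup_Q\big\{(0,z)+u\mathbf v:\ z\in\overline Q,\ |u-u(c,Q)|\le40\lambda^{-k}\big\},$$

and let $E'_c$ be the same union over bad cubes. These closed sets have measures at most $13\lambda^{-k}$ and $13\lambda^{-k}e^{-\sigma k}$. Since $26e^{-4}<1$, there is a continuous $\psi$ with $\int e^{\psi(c,\cdot)}\le1$ and

$$\psi(c,\cdot)\ge k\chi-4\ \text{ on }E_c,\qquad\psi(c,\cdot)\ge k\chi+\sigma k-4\ \text{ on }E'_c. \tag{6}$$

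**The tree.** Start from $x_0=0$. Given $x_i$, write $y_i+x_i\lambda^{ki}\mathbf v=(0,z)+u_0\mathbf v$ in the coordinates above, let $Q_i$ be the cube containing $z$, and put

$$x_{i+1}=x_i+\big(u(c_i,Q_i)-u_0\big)\lambda^{-ki}+30\,\omega_{i+1}\lambda^{-k(i+1)}.$$

Let $x(\omega)$ be the final value. Step $i$ has size at most $7\lambda^{-ki}$, so $|x(\omega)-x_i|\le8\lambda^{-ki}$. In particular $|x(\omega)|\le8$. Two strings first differing at place $i$ end between $14\lambda^{-ki}$ and $46\lambda^{-ki}$ apart, so this is a tree.

The final phases of band $i$ are $(0,z)+u\mathbf v$ with $|u-u(c_i,Q_i)|\le38\lambda^{-k}$. They lie in $E_{c_i}$, and in $E'_{c_i}$ when $Q_i$ is bad. By (6) and Proposition 3.2, the expected proportion of bad bands is at most $(4+o(1))/(\sigma k)$. For large $k$ and $n$, some $\omega$ therefore has a proportion below $\varepsilon$.

Every other band contributes at least $\mu|c_i|-3\varepsilon k-4-38/(\lambda-1)$. The total is at least $\mu|a|-O(\varepsilon n)$. $\square$

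**Patching.** We will combine such choices as follows. Cut the indices into consecutive segments and treat them from left to right. The segment starting at $s$ adds to $x$ an increment $\xi\lambda^{-s}$ with $|\xi|\le U$, chosen after the earlier increments have been absorbed into the phases. If $j$ is not among the last $q$ indices of its segment, all later increments together move phase $j$ by $O(U\lambda^{-q})$.

**Corollary 4.3 (Moving arcs).** *Let $\lambda$ be generic, and let $J_0,J_1,\dots\subset\mathbb T$ be arcs of a common measure greater than $1/\lambda$. Then for some $x$ one has $x\lambda^j\in J_j$ for a set of $j$ of density one.*

*Proof.* Absorb the centres of the arcs into the phases. Let $J'$ be a slightly smaller centred arc, still of measure greater than $1/\lambda$. Take $f=-\operatorname{dist}(\cdot,J')/\pi$ and $g$ nearly uniform and supported on $J'$, so that $\mu=0$. Patch Proposition 4.2 over segments of lengths $1,2,3,\dots$. The mean distance to $J'$ then tends to zero. $\square$

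## 5 The Sidelobe Law

Proposition 4.2 says nothing about amplitudes concentrated on a sparse set of blocks. A Riesz product handles those.

**Lemma 5.1 (Sparse blocks).** *For generic $\lambda$ and $0<\varepsilon<1$ there is an integer $\Theta\ge1$ with the following property. If finitely many indices $j_1<j_2<\cdots$ satisfy $j_r\ge\Theta r-1$, then for all amplitudes and phases*

$$\max_{0\le x\le1}\sum_ra_r\cos(y_r+x\lambda^{j_r})\ge(1-\varepsilon)\sum_ra_r.$$

*Proof.* Let $g$ be the Fejér kernel of a degree $H$ with $\int g\cos=H/(H+1)\ge1-\varepsilon/3$. Put $G(x)=\prod_rg(y_r+x\lambda^{j_r})$. Expand $G$, or $G$ times one of the cosines, and integrate over $[0,1]$.

At most $(2H+3)^r$ terms have top index $j_r$. Each has a coefficient of modulus at most $1$ and, by (3), a frequency of modulus at least $C^{-r}\lambda^{\Theta r-1}$. The nonconstant terms thus contribute at most $2\sum_{r\ge1}(2H+3)^rC^r\lambda^{1-\Theta r}$, which is below $\varepsilon/3$ for large $\Theta$. Now average the sum against $G/\int_0^1G$. $\square$

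*Proof of Theorem 2.3.* Translating $J$ only changes the phases, so we may centre it at $0$. It suffices to lose $O(\varepsilon)|a|$.

**Step 1: sorting the amplitudes.** First let $\vartheta_j=\lambda^j$. Choose $q$ so that the patching error for $U=8$ is at most $\varepsilon$. Apply Proposition 4.2 with $f=\cos$ and $g=g_\beta$, with $\beta$ just below the minimiser in (2). For each $K$ this gives a constant $C_K$ such that, on any segment of length $t$ with amplitudes in $[0,K]$, the maximum is at least

$$\alpha|a|-\varepsilon t-C_K. \tag{7}$$

Choose integers $1=K_0<K_1<\dots<K_T=N$, where $T=\lceil1/\varepsilon\rceil$ and each is large in terms of its predecessor, $q$, $\Theta$ and $\varepsilon$. Extend $a$ by zero and cut $\mathbb Z$ into *cells* $[iN,(i+1)N)$. Let $\bar a_j$ be the mean amplitude in the cell of $j$.

For some consecutive pair $K=K_i$, $K'=K_{i+1}$, the indices with $K\bar a_j<a_j\le K'\bar a_j$ carry amplitude at most $\varepsilon|a|$. Ignore them, at a cost of $2\varepsilon|a|$. Call $j$ *light* if $a_j\le K\bar a_j$ and *heavy* if $a_j>K'\bar a_j$. A cell has at most $N/K'$ heavy indices.

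**Step 2: protecting the heavy indices.** Let $B$ be the union of the integer intervals $[j,j+q]$ over heavy $j$, and set

$$\Omega=\{s:\ \Theta\,|B\cap[s,t]|>t-s\ \text{ for some }t\ge s\}\supset B.$$

On intervals of length at least $N$, the set $B$ has density at most $4(q+1)/K'$. So the witnessing intervals $[s,t]$ are shorter than $N$, and $\Omega\subset[-N,\infty)$. Covering from the left by disjoint witnessing intervals shows that each cell has at most $w=8(q+1)\Theta N/K'$ points of $\Omega$.

If a component of $\Omega$ starts at $s$, then $s-1\notin\Omega$. Its $r$th heavy index $j_r$ therefore satisfies $j_r-s\ge\Theta r-1$.

Now patch, starting at index $-N$. The segments are the components of $\Omega$ and, within each cell, the components of the complement. On the former apply Lemma 5.1 to the heavy indices, none of which is among the last $q$ of its segment. On the latter apply (7) to the light indices.

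A cell has at most $w+1$ segments of the second kind. So the shortfall on its light indices, including those in $\Omega$ and those near the ends of segments, is at most

$$\bar a\big[\varepsilon N+(w+1)\big(C_K+2K(q+1)\big)\big]\le2\varepsilon N\bar a,$$

because $N\ge K'$ and $K'$ is large. The remaining patching errors cost $\varepsilon|a|$. This proves (4) for $\vartheta_j=\lambda^j$, with $|x|\le R_0=O(\lambda^N)$.

**Step 3: nearby ladders.** Patching works in the same way, with increments $\xi/\vartheta_s$, when all ratios exceed $(1+\lambda)/2$. Choose $q'$ so that its error for $U=R_0$ is at most $\varepsilon$. Cut the indices along a grid of spacing $N'=\lceil q'/\varepsilon\rceil$, shifted so that the $q'$ indices preceding the cuts carry amplitude at most $\varepsilon|a|$.

For small $\delta$ we have $R_0|\vartheta_{s+i}/\vartheta_s-\lambda^i|\le\varepsilon$ whenever $i<N'$. So Step 2 applies on each segment. The resulting $x$ is $O(R_0/\vartheta_0)$, which proves (4).

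**Step 4: optimality.** Take $a_j=1$ and independent uniform phases, and let $\beta$ be the minimiser in (2). For each $x$, Chernoff's bound gives

$$\mathbb P\Big(\Big|\sum_{j<n}\cos(y_j+\vartheta_jx)\Big|>(\alpha+\varepsilon/2)n\Big)\le2\lambda^{-n}e^{-\beta\varepsilon n/2}. \tag{8}$$

The sum is $O(\lambda^n)$-Lipschitz, so a union bound over $O(R\lambda^n)$ grid points completes the proof. $\square$

A further union bound over finitely many rotations gives Step 4 for the modulus of the complex sum. This identifies $1/\alpha$ as the limiting Sidon constant.

Herter's selectivity $\varrho(b,d;\Delta_0,L)$ is the supremum of $\ell(0)$ over logits with $|\ell|\le1$ on $[\Delta_0,L]$.

**Corollary 5.2 (Resolution limit).** *Let $d\to\infty$ with $d/(2\ln b)\to\Phi$, where $\Phi$ is generic.*

*(i) If $(L-\Delta_0)/b\to\infty$, then $\limsup\varrho\le1/\alpha$. If moreover $L-\Delta_0=b^{1+o(1)}$ and the $\theta_j$ are rationally independent (for instance, $b$ is prime), then the supremum of $\varrho$ over translates of the window tends to $1/\alpha$.*

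*(ii) If $L/\Delta_0\to\infty$, with no relation to $b$, then every logit satisfies $\max_{[\Delta_0,L]}|\ell|\ge\alpha|\ell(0)|-o(1)|a|$.*

*Proof.* (i) The upper bound is (4) together with $\ell(0)\le|a|$. For the lower bound, (8) and a union bound over $b^{1+o(1)}$ grid points give phases whose sum stays below $(\alpha+\varepsilon)m$ in modulus on an interval of the given length. By Kronecker's theorem, $(\theta_j\Delta_0)_j$ approximates these phases for some $\Delta_0$. Take $\ell=\sum_j\cos(\theta_j\Delta)$.

(ii) For $\tau=2^i\Delta_0\le L/2$, call $j$ slow if $\theta_j\tau<R$. On $[\tau,2\tau]$ the slow part differs from its value at $0$ by at most $2\sum_{\rm slow}a_j\theta_j\tau$. These bounds sum over $i$ to at most $4R|a|$, so one of them is $o(1)|a|$. On that interval apply (4) to the other blocks, with the sign of the slow part at $0$. $\square$

## 6 The First-Passage Law

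Let $L_0$ be the least positive integer $\Delta$ with $\sum_{j<m}\cos(\theta_j\Delta)<0$, and put $\eta=1/(1+\alpha)$. Let $\bar\alpha\ge\alpha$ be the minimum in (2) restricted to

$$\beta-\ln I_0(\beta)\le2\chi. \tag{9}$$

Then $\bar\alpha=\alpha$ exactly when the unrestricted minimiser satisfies (9). Numerically, this holds for $\Phi\le1.66$.

**Theorem 6.1 (First passage).** *Let $m\to\infty$ with $m/\ln b\to\Phi$.*

*(i) For generic $\Phi$, $L_0\le b^{\eta+o(1)}$. This persists if the $\theta_j$ are multiplied by arbitrary factors tending uniformly to $1$.*

*(ii) Let those factors be independent and uniform on $[1-\tau,1+\tau]$, where $\tau\to0$ and $\ln(1/\tau)=o(m)$. Then for generic $\Phi$, $\ln L_0/\ln b\to\eta$ in probability.*

*(iii) For almost every $\Phi$, the unperturbed ladder with $b=e^{m/\Phi}$ has $L_0\ge b^{1/(1+\bar\alpha)-o(1)}$. In particular, $\ln L_0/\ln b\to\eta$ for almost every $\Phi$ with $\bar\alpha=\alpha$.*

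*Proof.* (i) Take $n=\lceil m/(1+\alpha-2\varepsilon)\rceil$. Apply Theorem 2.3 to the $n$ fastest blocks, with all phases $\pi$, on $[0,R/\theta_{n-1}]$. At some offset there, the whole sum is at most $m-n-(\alpha-\varepsilon)n\le-\varepsilon n$. Rounding the offset to an integer changes the sum by $O(1)$. So $L_0=O(b^{n/m})$.

(ii) Put $L=b^{\eta-\varepsilon}$ and $n=(\eta-\varepsilon)m$, and fix $\Delta\le L$. Let $\beta$ be the minimiser in (2), and consider the mean of $e^{\beta(1-\cos)}$ for block $j$.

- If $\tau\theta_j\Delta\ge1$, it is at most $e^\beta I_0(\beta)\big(1+O(1/(\tau\theta_j\Delta))\big)$.
- If $\theta_j\Delta\le1$, it is at most $1+O(\theta_j\Delta)$.
- For the remaining $o(m)$ blocks it is at most $e^{2\beta}$.

The sum is therefore negative at $\Delta$ with probability at most $e^{-\beta m+o(m)}(e^\beta I_0(\beta))^n$. Summing over $L=e^{\chi n+o(m)}$ offsets gives $\exp(-\beta(m-(1+\alpha)n)+o(m))$, which tends to zero. Combine this with (i).

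(iii) Write $\Delta=x\lambda^{n-1}$ with $1\le x\le\lambda$ and $n\le m$. The $m-n$ slow blocks contribute $m-n-O(1)$. By Proposition A.2 the others contribute at least $-(\bar\alpha+\varepsilon)n-O_\varepsilon(1)$. So for large $m$ the sum is positive when $n\le m/(1+\bar\alpha+2\varepsilon)$. $\square$

*Remark 6.2.* In this limit, Conjecture 4.3 of [5] predicts an exponent $t$ with $1-t=c\sqrt{t/(2\Phi)}$ and $c\approx0.75$. For large $\Phi$, part (i) requires $c\ge\sqrt2$. As $\Phi\to0$ the prediction tends to $0$ for every $c>0$, whereas at least half of the blocks must turn before the kernel can vanish. So no constant works.

## 7 Design Consequences

**Table 1.** *Limiting constants. The last three values of $\Phi$ occur among the checkpoints of [5].*

| $\Phi$ | sidelobe level $\alpha$ | selectivity limit $1/\alpha$ | upper exponent $\eta$ | lower exponent $1/(1+\bar\alpha)$ |
|---|---|---|---|---|
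| 1.00 | 0.86 | 1.17 | 0.54 | 0.54 |
| 2.32 | 0.62 | 1.62 | 0.62 | 0.61 |
| 4.63 | 0.45 | 2.21 | 0.69 | 0.64 |
| 6.95 | 0.37 | 2.69 | 0.73 | 0.65 |

**The base rule is superlinear.** The continuum limit in [5] suggests a base proportional to the context length. At a fixed generic critical phase, positivity of the kernel up to offset $L$ requires $b\ge L^{1+\alpha-o(1)}$.

**Training cannot remove the sidelobes.** Inequality (4) holds for every query and key, and random phases with equal amplitudes asymptotically attain it. Relative to the amplitude in the rotating blocks, no learned pattern does better.

## 8 Related Work

**RoPE and context length.** Men et al. [8] introduced positivity of the cosine sum as a criterion for choosing the base. The critical phase, the selectivity and the conjecture discussed above are due to Herter [5]. Liu [7] and Wu, Du and Peng [16] give other limits on context length.

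**Lacunary sums.** Sidon's theorem gives (4) with some positive constant, by Riesz products [17]. Neuwirth [9] bounds Sidon constants by $1+O(\lambda^{-2})$ for large ratios. We know of no earlier exact value for a geometric progression. Aistleitner et al. [1, 2] show that large deviations and cumulants of lacunary sums depend on the arithmetic of the ratio. Formula (2) is the speed of the analogous branching random walk [3]. Tijdeman [14] and Peres and Schlag [10] confine *every* term of a lacunary sequence to an arc. Corollary 4.3 allows shorter arcs but has exceptions of density zero.

**Fractal geometry.** Proposition 3.2 resembles the slicing theorems of Shmerkin [12] and Wu [15], with an infinite torus in place of the plane. Turning one large slice into a stationary process is Furstenberg's idea [4]. Jordan and Rapaport [6] also use Shmerkin's theorem to pass from product measures to stationary ones. The appendix builds on transversality and on the Erdős–Kahane device of varying the ratio together with the offset [11].

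## 9 Limitations

For the unperturbed ladder with $\bar\alpha>\alpha$, we prove only the two bounds of Theorem 6.1. This range includes the last three rows of Table 1. We expect the exponent to be $\eta$ for almost every $\Phi$.

Proposition 3.2 uses compactness, so $R$, $\delta$ and the rates of convergence are not effective. Table 1 lists limits, and is not a prediction at $d=128$. The analysis concerns one head and, outside Section 6, real offsets.

## A The Unperturbed Ladder

Here $\chi$ varies. Let $g$ be a positive trigonometric polynomial with Fourier coefficients $w(p)\ge0$ and $w(0)=1$. For $P\in\mathbb Z^n$ put $w(P)=\prod_jw(p_j)$, and regard $P$ as the function $\sum_{j<n}p_je^{j\chi}$ of $\chi$. Its *$k$-jet* is $(P,P',\dots,P^{(k-1)})$.

Let $N_k(n,\chi)$ be the total weight of those $P$ whose $k$-jet lies in $[-1,1]^k$, and let $\Pi_k=\limsup_nn^{-1}\ln N_k$. Then $\ln g(0)=\Pi_0\ge\Pi_1\ge\dots\ge0$.

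**Lemma A.1.** *For almost every $\chi$ with $\ln g(0)<2\chi$, one has $\Pi_2=0$.*

*Proof.* **Two estimates.** The image of $w$ under the $k$-jet has a nonnegative Fourier transform, namely a product of values of $g$. Test it against a product of tent functions, whose transform is also nonnegative. No translate of the test function has a larger integral than the centred one. So every box of side $t\ge1$ has weight $O(t^kN_k)$.

Next let $k\ge1$, $t\ge1$ and $n'\le n$. The $P$ with $|P^{(i)}|\le t$ for $i<k-1$ and $|P^{(k-1)}|\le te^{n'\chi}$ have total weight at most

$$(Ctn)^C\,N_k(n-n',\chi)\,N_{k-1}(n',\chi). \tag{10}$$

To see this, write $P=P_0+e^{n'\chi}P_1$ with $P_0\in\mathbb Z^{n'}$. The $k$-jet of $P_1$ is $O(tn^C)$. Given $P_1$, the $(k-1)$-jet of $P_0$ lies in a box of side $2t$.

**The descent.** We claim that for almost every $\chi$ and every $k\ge1$,

$$\Pi_k>\Pi_{k+1}\quad\Longrightarrow\quad\Pi_{k-1}\ge\Pi_k+\chi. \tag{11}$$

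Fix $\varepsilon>0$ and consider $\chi>10\varepsilon$. Call $P$ *transversal* at $\chi$ if it is counted by $N_k$ and $|P^{(k)}|\ge e^{(\chi-\varepsilon)n}$. By (10), with $k+1$ in place of $k$, the other $P$ counted by $N_k$ have growth exponent at most $(\varepsilon/\chi)\Pi_{k+1}+(1-\varepsilon/\chi)\Pi_k$. So when $\Pi_k>\Pi_{k+1}$, the transversal weight $W(n,\chi)$ has exponent $\Pi_k$.

Cover the parameters by countably many measurable sets $E$ of diameter at most $\varepsilon$ such that, for $i=k-1,k$, the exponent $\Pi_i$ varies by at most $\varepsilon$ on $E$ and $N_i\le C_Ee^{(\Pi_i+\varepsilon)n}$ there. Put $\chi_+=\sup E$. Cover $E$ by $O(e^{\chi_+n/2})$ intervals of length $e^{-\chi_+n/2}$, and mark a point of $E$ in each.

Suppose $P$ is transversal at a point of $E$ in one such interval. For large $n$, we have $|P^{(k)}|\ge\frac12e^{(\chi_+-2\varepsilon)n}$ throughout the interval. So $P$ is counted there only on a set of measure $O(e^{-(\chi_+-2\varepsilon)n})$. By Taylor's formula, at the marked point $P$ meets the conditions of (10) with $n'=\lfloor n/2\rfloor$ and $t=n^Ce^{\varepsilon n}$. Hence

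$$\int_EW(n,\chi)\,d\chi\le\exp\Big(\frac n2(\Pi_k+\Pi_{k-1}-\chi_+)+O(\varepsilon n)\Big),$$

with the exponents evaluated anywhere on $E$. Markov's inequality and Borel–Cantelli now give (11) as $\varepsilon\to0$.

**The top of the descent.** Fix $\chi$. The series $\sum_{j\ge0}p_je^{-j\chi}$, with digits in the support of $w$ and $p_0\ne0$, form a compact family of nonzero analytic functions. So for some $K$ their $K$-jets at $\chi$ are bounded away from zero. If $P$ has top index $r$ and is counted by $N_K$, then $e^{-r\chi}P$ has $K$-jet $O((1+r)^Ke^{-r\chi})$, which bounds $r$. Thus $\Pi_K=0$.

If $\Pi_2>0$, then $\Pi_k>\Pi_{k+1}$ for some $k\ge2$. Iterating (11) gives $\Pi_0\ge2\chi$, contrary to the hypothesis. $\square$

**Proposition A.2.** *For almost every $\lambda>1$,*

$$\max_{1\le x\le\lambda}\Big|\sum_{j<n}\cos(x\lambda^j)\Big|\le(\bar\alpha+o(1))n.$$

*Proof.* Fix $\varphi\in\{0,\pi\}$ and a compact interval $I$. Put $M_n(t,\chi)=\prod_{j<n}g(\varphi+e^{t+j\chi})$. Let $E$ be a set of diameter at most $\varepsilon$ on which $N_2\le C_Ee^{\varepsilon n}$, and put $\chi_+=\sup E$. Let $U_n$ be the union of the dyadic squares of side $\delta_n\asymp n^{-1}e^{-\chi_+n}$ that meet $I\times E$, with $\delta_n$ nonincreasing. The sets $U_n$ decrease.

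Take one such square and a point $(t_0,\chi_0)\in I\times E$ in it. Since $\ln g$ is Lipschitz, $M_n$ varies on the square by a bounded factor. For $n\le j<2n$, the phase at $(t_0+u,\chi_0+v)$ is $\varphi+e^{t_0+j\chi_0}(1+u+jv)$, up to errors whose sum over $j$ is $O(1)$.

Let $n\le n'\le2n$. To bound the mean of $M_{n'}/M_n$ on the square, majorise the square's indicator by a function of integral $O(\delta_n^2)$ with Fourier support in $[-\delta_n^{-1},\delta_n^{-1}]^2$, and expand the linearised product. Only those $P\in\mathbb Z^{n'-n}$ survive whose $2$-jet at $\chi_0$ is $O(n^2e^{\varepsilon n})$. Their weight is $e^{O(\varepsilon n)}$ for large $n$. Therefore

$$\int_{U_{n'}}M_{n'}\le e^{O(\varepsilon n)}\int_{U_n}M_n.$$

Iterating along doubling values of $n$ gives $\int_{I\times E}M_n\le Ce^{O(\varepsilon n)}$. By Borel–Cantelli and Lemma A.1, $\int_IM_n\,dt\le e^{o(n)}$ for almost every $\chi>\frac12\ln g(0)$. Since $M_n$ varies by a bounded factor on $t$-intervals of length $\lambda^{-n}$, we get $\max_IM_n\le\lambda^ne^{o(n)}$.

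Finally, take for $g$ the normalised Taylor polynomials of even degree of $e^{\beta\cos}$, with $\beta$ rational. They are positive and have nonnegative Fourier coefficients, and $\ln g\to\beta\cos-\ln I_0(\beta)$ uniformly. So whenever (9) is strict,

$$\beta\max_{1\le x\le\lambda}\Big|\sum_{j<n}\cos(x\lambda^j)\Big|\le\big(\chi+\ln I_0(\beta)+o(1)\big)n.$$

Minimising over $\beta$ completes the proof. $\square$
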